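# Largest jointly stable parameter domains for direct-form predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for recursive prediction error estimation and adaptive input design confine the estimates to a set whose companion matrices have joint spectral radius below one. We determine how large such a set can be. For real polynomials of degree $p$, the supremum of its volume is exactly $2^p/p!$, a fraction $((2\mathrm e/\pi+o(1))/p)^{p/2}$ of the stability region. Among compact convex sets with joint spectral radius at most one, only the unit $\ell_1$ ball has this volume. Causal feedback that does not see the current coefficients cannot give bounded-input bounded-output stability for any set of larger volume. Without feedback, if the coefficients may change only every $m$ samples, the $p$th root of the supremal volume is $\sqrt{\min(m,p)}/p$ up to absolute constants.

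## I. Introduction

A recursive prediction error estimator passes its data through filters whose denominators are being estimated. The filters vary with time, so stability of each frozen filter does not ensure bounded signals. In their analysis of adaptive input design, Huang, Hjalmarsson and Gerencsér [1, Assumption 4] therefore restrict the denominators to compact sets whose companion matrices have joint spectral radius less than one. This weakens the common quadratic Lyapunov condition of Gerencsér [2, Condition 4.5].

The user must choose such a set before the experiment, and it must contain the unknown true polynomial. Its size thus measures how much prior knowledge the theory requires. The assumption is acknowledged in [1] to be restrictive, but the restriction is not quantified. This leads to three questions:

- (i) What is the largest volume of a jointly stable set, and which set is extremal?
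- (ii) Can a corrective feedback signal make a larger set safe?
- (iii) How much is gained by updating the filter less often?

The closest earlier work is that of Bauer, Mansour and Durán [3], who studied the $\ell_1$ ball as a region of stability for time-varying difference equations; see [4] for its boundary. That result leaves open whether a set with another shape or centre does better. Fam [5] computed the volume of the whole stability region, and we know of no earlier upper bound for (i) that improves on this volume. Methods for computing the joint spectral radius [6] treat a given set, whereas (i) ranges over all sets.

Question (ii) concerns the limits of feedback, in the tradition of [7] and [8]. For constant parameters and state measurements, nonlinear dynamic feedback can stabilize any compact set of stabilizable systems [9]. Any limit in our setting must therefore come from time variation.

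We answer (i) and (ii) exactly for every order, and (iii) up to a factor exponential in the order. The proofs slice the coefficient set, one lag or one block of lags at a time, to obtain a growth inequality along a random switching sequence. The binary tree that arises resembles the shattered trees of online learning [10]. Our comparison of sections with those of a cone is a standard device in convex geometry [11].

Section II introduces the filter and its parameter domain. Section III treats (i) and (ii), and Section IV treats (iii). Numerical values are given in Section V and conclusions in Section VI. The appendices contain the proofs.

*Notation:* We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $e_k$ for the $k$th unit vector. The unit $\ell_1$ and Euclidean balls in $\mathbb R^N$ are $B_1^N$ and $B_2^N$. Their volumes are $2^N/N!$ and $\omega_N\le(2\pi\mathrm e/N)^{N/2}$. Volumes are taken in the dimension of the ambient space, and $\mathbb R^0$ has volume one. The projection onto the first $d$ coordinates is $\pi_d$.

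A convex body is a compact convex set with interior points, and a set $P$ is symmetric if $P=-P$. Its support function is $h_P(x)=\max_{y\in P}y^Tx$ and its polar is $P^\circ=\{h_P\le1\}$. Sums of sets are Minkowski sums. The letter $K$ denotes an absolute constant that may increase from line to line.

## II. Predictor filter and parameter domain

The predictor in [1] contains the filters $1/C(q)$ and $1/F(q)$, realized in direct form. Write either denominator as $1-\sum_{k=1}^pa_kq^{-k}$. Thus $a=-\theta_C$ or $a=-\theta_F$ in the notation of [1]. We consider

$$x_n=a(n)^TX_{n-1}+u_n+w_n,\qquad X_n=(x_n,\dots,x_{n-p+1})^T,\qquad a(n)\in D,\tag{1}$$

where $D\subset\mathbb R^p$ is nonempty and compact. The signal $w$ is the filter input. The signal $u$ is an optional correction, which is zero unless stated otherwise.

The transition matrix of (1) is the companion matrix $A(a)$ with first row $a^T$. For $m\ge1$, let

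$$\rho_m(D)=\lim_{n\to\infty}\ \max_{a(1),\dots,a(n)\in D}\big|A(a(n))^m\cdots A(a(1))^m\big|^{1/n},\qquad \rho(D)=\rho_1(D).$$

By the Berger–Wang theorem [6], $\rho(D)$ agrees with the joint spectral radius as defined in [1]. We call $D$ *jointly stable* if $\rho(D)<1$. This is the requirement in [1, Assumption 4]. Since the norm of a product is convex in each factor, $\rho(\operatorname{conv}D)=\rho(D)$.

If $\rho_m(D)<1$ for some $m$, then $D$ lies in the stability region, which consists of the $a$ such that $1-\sum a_kz^k\neq0$ for $|z|\le1$. By [5], this region has volume

$$v_p=\prod_{k=1}^p\int_{-1}^1(1-t^2)^{\lfloor(k-1)/2\rfloor}\,dt.\tag{2}$$

The $k$th factor is asymptotic to $\sqrt{2\pi/k}$, so $v_p^{1/p}\sim\sqrt{2\pi\mathrm e/p}$.

For $1\le d\le p$, we measure the spread of the first $d$ coefficients by

$$\kappa_d(D)=\Big(\frac{d!}{2^d}\operatorname{vol}(\pi_d\operatorname{conv}D)\Big)^{1/d}.$$

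This is the radius of the $\ell_1$ ball that has the same volume as the projection.

## III. Volume and stability analysis

The analysis rests on a geometric lemma.

**Lemma 3.1:** Let $E\subset\mathbb R^p$ be symmetric, compact and convex, with $\kappa_d(E)>0$. There are numbers $\beta_1,\dots,\beta_d>0$ with $\sum_k\beta_k\ge\kappa_d(E)$, and nonempty symmetric compact convex sets $E_k\subset\mathbb R^{p-k}$ with $E_0=E$, such that

$$\tfrac12\big[h_{E_{k-1}}(\mu+r,x)+h_{E_{k-1}}(\mu-r,x)\big]\ge\beta_kr+h_{E_k}(x)\tag{3}$$

for all $1\le k\le d$, $\mu\in\mathbb R$, $r\ge0$ and $x\in\mathbb R^{p-k}$.

*Proof:* See Appendix B.

The right-hand side of (3) does not depend on $\mu$. For this reason the following bound holds for every feedback law.

**Theorem 3.1:** Let $1\le d\le p$ and $\kappa=\kappa_d(D)$. Let each $u_n$ be an arbitrary function of $\{x_k,a(k),w_k:k<n\}$. For every initial state there are sequences $a(n)\in D$ and $|w_n|\le1$ such that

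$$\limsup_{n\to\infty}|x_n|\ \ge\ \begin{cases}1/(1-\kappa),&\kappa<1,\\ \infty,&\kappa\ge1.\end{cases}$$

For each $\kappa<1$, the bound is sharp for $D=\kappa B_1^d\times\{0\}$ and $u=0$.

*Proof:* See Appendix C.

With $d=p$, the theorem shows that no such feedback keeps all trajectories bounded once $\operatorname{vol}D\ge2^p/p!$. Any smaller volume is achieved without feedback by an $\ell_1$ ball. This answers (ii). The next theorem answers (i).

**Theorem 3.2:** For every nonempty compact $D\subset\mathbb R^p$ and every $1\le d\le p$,

$$\operatorname{vol}(\pi_d\operatorname{conv}D)\le\frac{2^d}{d!}\,\rho(D)^{d(d+1)/2}.\tag{4}$$

For each $\lambda>0$, the set $\{a:\sum_k\lambda^{-k}|a_k|\le1\}$ has joint spectral radius $\lambda$ and gives equality. If $d=p$ and $\rho(D)=\lambda>0$, then equality holds only when $\operatorname{conv}D$ is this set.

*Proof:* See Appendix D.

**Remark 3.1:** The right-hand side of (4) does not depend on $p$. For $d=1$, it says that the sum of the filter poles varies by less than 2 over any jointly stable set. The simulations in [1] start from the polynomial $C=1$. No jointly stable set contains both this starting point and $C^*=(1-0.7q^{-1})^3$, whatever the model order.

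The stronger condition of [2], stated as (7)–(8) in [1], has a different extremal set.

**Theorem 3.3:** Suppose that a matrix $V>0$ satisfies $A(a)^TVA(a)\le V$ for all $a\in D$. Then

$$\operatorname{vol}(\operatorname{conv}D)\le\omega_p\,p^{-p/2}.$$

Equality holds only when $\operatorname{conv}D=p^{-1/2}B_2^p$. This ball satisfies the hypothesis with $V=\operatorname{diag}(p,p-1,\dots,1)$.

*Proof:* See Appendix E.

Combining Theorem 3.2 with (2) and Stirling's formula gives the share of the stability region that one domain can cover.

**Corollary 3.1:** The supremum of $\operatorname{vol}(D)/v_p$ over compact jointly stable sets is

$$\frac{2^p}{p!\,v_p}=\Big(\frac{2\mathrm e/\pi+o(1)}{p}\Big)^{p/2}.$$

## IV. Blockwise parameter updates

Suppose now that the coefficients are held fixed on consecutive blocks of $m$ samples. The condition for uniform exponential stability becomes $\rho_m(D)<1$. Let

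$$\mathcal V(p,m)=\sup\{\operatorname{vol}D:\ D\subset\mathbb R^p\text{ compact},\ \rho_m(D)<1\}.$$

Theorem 3.2 gives $\mathcal V(p,1)=2^p/p!$. For $m>1$, the matrix $A(a)^m$ is nonlinear in $a$, and $D$ can no longer be replaced by its convex hull. In addition, a single choice of $a$ now determines $m$ samples.

**Theorem 4.1:** There is an absolute constant $K$ such that, for all $p,m\ge1$,

$$\frac1K\,\frac{\sqrt{\min(m,p)}}{p}\ \le\ \mathcal V(p,m)^{1/p}\ \le\ K\,\frac{\sqrt{\min(m,p)}}{p}.$$

The lower bound is achieved by the convex set

$$D=\Big\{a:\ \max_{|z|=1}\Big|\sum_{k=1}^pa_kz^k\Big|\le\tfrac12\sqrt{\min(m,p)/p}\Big\}.\tag{5}$$

*Proof:* See Appendix F.

**Remark 4.1:** By (2), $(\mathcal V(p,m)/v_p)^{1/p}$ is of order $\sqrt{\min(m,p)/p}$. Hence a fraction $\mathrm e^{-O(p)}$ of the stability region can be covered exactly when the block length is at least proportional to the model order.

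**Remark 4.2:** The theorems concern the direct form. It is well known that parameter-dependent state coordinates, such as those of the normalized lattice [12], behave differently. For example, if $P=I+A^TPA$, then $P^{1/2}AP^{-1/2}$ is a strict contraction, uniformly on each compact subset of the stability region. The theorems also make no claim that the estimator of [1] diverges when its domain is not jointly stable.

## V. Numerical illustration

The table gives the supremal fraction of the stability region that one domain can cover. It is computed from (2) and Theorems 3.2 and 3.3.

| $p$ | $v_p$ | Joint spectral radius condition | Quadratic Lyapunov condition |
|---|---|---|---|
| 1 | 2 | 1 | 1 |
| 2 | 4 | 0.5 | 0.39 |
| 3 | 5.33 | 0.25 | 0.15 |
| 4 | 7.11 | 0.094 | 0.043 |
| 6 | 8.09 | 0.011 | $3.0\times10^{-3}$ |
| 10 | 4.47 | $6.3\times10^{-5}$ | $5.7\times10^{-6}$ |

Suppose that the true polynomial has degree four and its coefficient vector is uniformly distributed over the stability region. Then every jointly stable domain fixed in advance misses it with probability above 0.9.

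## VI. Conclusion

Joint stability of companion matrices limits a parameter domain to volume $2^p/p!$, with the $\ell_1$ ball as the unique convex extremal set. Causal feedback does not raise this limit. Holding the coefficients for $m\le p$ samples increases the $p$th root of the attainable volume by a factor of order $\sqrt m$. A convergence theory that covers most stable models of high order with one domain must therefore use another realization or exploit the way the estimates move.

## Appendix A. Some useful results in the literature

**(R1) Brunn–Minkowski [11].** Let $P_i\subset\mathbb R^N$ be nonempty compact convex sets, and let the weights $\lambda_i>0$ sum to one. Then

$$\operatorname{vol}\Big(\sum\lambda_iP_i\Big)^{1/N}\ge\sum\lambda_i\operatorname{vol}(P_i)^{1/N}.$$

For two convex bodies, equality implies that they are homothetic. Consequently, the $N$th root of the volume of parallel $N$-dimensional sections of a convex body is concave on its support.

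**(R2) Blaschke–Santaló [11] and Bourgain–Milman [13].** Every symmetric convex body $L\subset\mathbb R^N$ satisfies

$$(KN)^{-N}\le\operatorname{vol}L\cdot\operatorname{vol}L^\circ\le\omega_N^2.$$

**(R3) Mahler measure.** For $g\in\mathbb R^m$, put $g(z)=\sum_jg_jz^{j-1}$ and

$$M(g)=\exp\frac1{2\pi}\int_{-\pi}^\pi\log|g(\mathrm e^{it})|\,dt.$$

The $d\times d$ Toeplitz matrix with symbol $|g|^2$ has determinant at least $M(g)^{2d}$. Indeed, the determinant is a product of $d$ finite-past prediction error variances, each at least $M(g)^2$ by Szegő's formula.

Chern and Vaaler [14, Corollary 2] (see also [15, (1.3)]) proved that, for $m\ge2$ and $s=\lfloor(m-2)/2\rfloor$,

$$\operatorname{vol}\{g\in\mathbb R^m:M(g)\le1\}=\frac{2v_{m-1}m^s}{3\cdot5\cdots(2s+1)}.$$

This volume is at most $2\mathrm e^mv_{m-1}\le(K/\sqrt m)^m$.

**(R4) Šidák [16].** Centred jointly Gaussian variables satisfy $\mathbb P(|Z_j|\le t_j\text{ for all }j)\ge\prod_j\mathbb P(|Z_j|\le t_j)$.

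**(R5) Sampling.** For a polynomial of degree at most $N$, the maximum modulus on the closed unit disc is at most twice its maximum modulus on the $8N$th roots of unity. This follows from the maximum principle and Bernstein's inequality.

## Appendix B. Proof of Lemma 3.1

For $P\subset\mathbb R^N$, write $P[t]=\{y:(t,y)\in P\}$ for its section at first coordinate $t$.

**Lemma B.1:** Let $P\subset\mathbb R^N$ be a symmetric convex body. There is $\beta>0$ such that $P'=\frac12(P[\beta]+P[-\beta])$ is nonempty and

$$2\beta\operatorname{vol}P'\ge(1-1/N)^{N-1}\operatorname{vol}P,\tag{6}$$

where $0^0=1$. If $N\ge2$ and equality holds, then $P'=(1-1/N)P[0]$.

*Proof:* If $N=1$, choose $\beta$ so that $P=[-\beta,\beta]$.

Let $N\ge2$, and let $b$ be the largest first coordinate in $P$. By (R1), $\phi(t)=(\operatorname{vol}P[t])^{1/(N-1)}$ is concave on $[-b,b]$. It is also upper semicontinuous. Choose $\beta$ to maximize $t\phi(t)^{N-1}$ on $[0,b]$.

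On $(0,b]$, the function $\phi$ lies below the curve $\phi(\beta)(\beta/t)^{1/(N-1)}$ and touches it at $\beta$. Hence it lies below the tangent

$$\ell(t)=\phi(\beta)\frac{N\beta-t}{(N-1)\beta},$$

since otherwise a chord of $\phi$ would rise above the curve near $\beta$. In particular $b\le N\beta$, and

$$\tfrac12\operatorname{vol}P=\int_0^b\phi^{N-1}\le\int_0^{N\beta}\ell^{N-1}=\Big(\frac N{N-1}\Big)^{N-1}\beta\operatorname{vol}P[\beta].$$

Since $P[-\beta]=-P[\beta]$, (R1) gives $\operatorname{vol}P'\ge\operatorname{vol}P[\beta]$. This proves (6).

If equality holds, then $b=N\beta$ and $\phi=\ell$ on $[0,b)$. Take a point $(b,v)\in P$. The cone with this apex and base $\{0\}\times P[0]$ is contained in the half of $P$ where $t\ge0$, and has the same volume. The two sets therefore coincide. It follows that $P[\pm\beta]=(1-1/N)P[0]\pm v/N$, which proves the last claim. ∎

We now construct the sets $E_k$. Given $E_{k-1}$, apply Lemma B.1 to $P=\pi_{d-k+1}E_{k-1}$. Let $\beta_k$ be the resulting number, and put

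$$E_k=\tfrac12\big(E_{k-1}[\beta_k]+E_{k-1}[-\beta_k]\big).$$

This set is symmetric, compact and convex. Its projection $\pi_{d-k}E_k=P'$ has positive volume, so the construction can continue.

Multiply the $d$ inequalities (6) and use $\prod_{N=1}^d(1-1/N)^{N-1}=d!/d^d$. Together with the arithmetic–geometric mean inequality, this gives

$$\sum_k\beta_k\ge d\Big(\prod_k\beta_k\Big)^{1/d}\ge d\Big(\frac{d!}{2^dd^d}\operatorname{vol}\pi_dE\Big)^{1/d}=\kappa_d(E).\tag{7}$$

Finally, restricting the maximum in the support function to a section gives

$$h_{E_{k-1}}(\mu\pm r,x)\ge\pm\beta_k(\mu\pm r)+h_{E_{k-1}[\pm\beta_k]}(x).$$

The average of these two inequalities is (3). ∎

## Appendix C. Proof of Theorem 3.1

Put $\Delta=\operatorname{conv}D$ and $E=\frac12(\Delta-\Delta)$. By (R1), $\kappa_d(E)\ge\kappa$. Moreover,

$$2h_E(X)=\max_{a\in D}a^TX-\min_{a\in D}a^TX.$$

Start from any finite history, and relabel its last time as 0. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. Take $w_n=\varepsilon_n$, and let $a(n)$ maximize $\varepsilon_na^TX_{n-1}$ over $D$. Then

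$$x_n=\mu_n+\varepsilon_nr_n,\qquad r_n=1+h_E(X_{n-1}),$$

where $\mu_n$ is $u_n$ plus the midpoint of the range of $a^TX_{n-1}$. Both $\mu_n$ and $r_n$ are determined by the earlier signs. For $n\le0$, set $\mu_n=x_n$ and $r_n=0$. Write $R_n=\mathbb Er_n$.

Suppose that $\kappa>0$. Condition on the signs before time $n-k$ and apply (3). This yields

$$\mathbb Eh_{E_{k-1}}(x_{n-k},\dots,x_{n-p})\ge\beta_kR_{n-k}+\mathbb Eh_{E_k}(x_{n-k-1},\dots,x_{n-p}).$$

Sum over $k=1,\dots,d$. Since $h_{E_d}\ge0$,

$$R_n\ge1+\sum_{k=1}^d\beta_kR_{n-k},\qquad n\ge1.\tag{8}$$

If $\kappa=0$, then (8) holds with all $\beta_k=0$.

Let $R=\liminf R_n\ge1$. If $R$ is finite, then (8) gives $R\ge1+\kappa R$. Thus $R$ is at least the bound in the theorem.

Also $\mathbb E|x_n|\ge R_n$, because $|\mu+r|+|\mu-r|\ge2r$. So, for any level below the bound, every finite history has an admissible finite continuation on which $|x_n|$ exceeds that level. Concatenate such continuations, with levels increasing to the bound, to obtain the required trajectory.

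For $D=\kappa B_1^d\times\{0\}$ and $u=0$, we have $|x_n|\le\kappa\max_{1\le k\le d}|x_{n-k}|+1$. If $\kappa<1$, every trajectory is therefore bounded and satisfies $\limsup|x_n|\le1/(1-\kappa)$. ∎

## Appendix D. Proof of Theorem 3.2

For $\lambda>0$, let $D_\lambda=\{(\lambda^{-k}a_k)_k:a\in D\}$. The substitution $x_n\mapsto\lambda^{-n}x_n$ shows that $\rho(D_\lambda)=\rho(D)/\lambda$. Passing from $D$ to $D_\lambda$ multiplies the volume in (4) by $\lambda^{-d(d+1)/2}$.

If $\lambda>\rho(D)$, then (1) with coefficients in $D_\lambda$ has bounded trajectories for bounded $w$. Theorem 3.1 gives $\kappa_d(D_\lambda)<1$. Letting $\lambda\downarrow\rho(D)$ proves (4).

Each $A(a)$ with $a\in B_1^p$ is nonexpansive in the maximum norm, and $A(e_1)$ has the eigenvalue 1. Hence $\rho(B_1^p)=1$, and scaling gives the stated cases of equality.

For uniqueness, scale so that $\rho(D)=1$, and suppose that $\Delta=\operatorname{conv}D$ has volume $2^p/p!$. Use $E$, $E_k$ and $\beta_k$ as in Appendix C, with $d=p$.

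*Step 1: all inequalities are equalities.* If $\sum\beta_k>1$, choose $\gamma>1$ with $\sum\beta_k\gamma^{-k}=1$. Induction in (8) gives $\mathbb E|x_n|\ge R_n\ge\gamma^{n-p}$ for $n\geq1$. This is impossible, since $\rho(D)=1$ allows only subexponential growth. Therefore

$$1\ge\sum_k\beta_k\ge\kappa_p(E)\ge\kappa_p(\Delta)=1.$$

By (R1), $\Delta$ and $-\Delta$ are translates, so $\Delta=c+E$ for some $c$. By (7), every $\beta_k$ equals $1/p$, and every application of (6) was an equality.

*Step 2: $\pm e_p\in\Delta$.* Lemma B.1 gives $\{0\}\times E_k\subset(1-\frac1{p-k+1})E_{k-1}$ for $k<p$. The product of these factors is $1/p$, and $E_{p-1}=[-1/p,1/p]$. Hence $\pm e_p\in E$.

Both matrices $A(c\pm e_p)$ thus have spectral radius at most one. Their determinants have moduli $|c_p\pm1|$, so $c_p=0$ and all their eigenvalues lie on the unit circle.

A real monic polynomial $\chi$ of degree $p$ with all zeros on the circle satisfies $z^p\chi(1/z)=\chi(0)\chi(z)$. Applied to the two characteristic polynomials, this gives both $c_k=-c_{p-k}$ and $c_k=c_{p-k}$ for $0<k<p$. Hence $c=0$.

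*Step 3: $\Delta\subset B_1^p$.* This is the elementary observation that the region of [3] cannot be enlarged. Suppose that $a\in\Delta$ has $\sum|a_k|=\gamma>1$. Start from a state whose entries all have modulus at least $s>0$.

In $p$ steps with coefficients $\pm e_p$, we can give the entries any signs while restoring their moduli. Match the signs to those of $a$, and then apply $a$ once. The oldest entry is dropped, and the new one has modulus at least $\gamma s$.

After $p$ repetitions, all entries have modulus at least $\gamma s$. Iterating gives exponential growth, contrary to $\rho(\Delta)=1$.

Thus $\Delta\subset B_1^p$. The two convex bodies have equal volumes, so they coincide. ∎

## Appendix E. Proof of Theorem 3.3

Normalize so that $V_{11}=1$, and write $V(x)=x^TVx$. Completing the square in the first coordinate gives

$$V(y,x')=(y-c'^Tx')^2+V'(x'),\qquad x'\in\mathbb R^{p-1}.$$

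With $c=(c',0)$, it follows that

$$V(A(a)x)=((a-c)^Tx)^2+V(A(c)x).$$

Put $Q=V-A(c)^TVA(c)$. The hypothesis is equivalent to $(a-c)(a-c)^T\le Q$ for all $a\in D$. Hence $Q\ge0$ and $\operatorname{conv}D\subset c+Q^{1/2}B_2^p$.

The matrix $L$ with columns $A(c)^ke_1$, $0\le k<p$, is triangular with unit diagonal. A telescoping sum gives

$$\operatorname{tr}(L^TQL)=1-V(A(c)^pe_1)\le1.$$

Therefore $\det Q=\det(L^TQL)\le p^{-p}$, which proves the bound.

Equality requires $A(c)^pe_1=0$ and $L^TQL=I/p$. The columns of $L$ form a basis, so $A(c)$ is nilpotent. Thus $c=0$, $L=I$ and $Q=I/p$. Conversely, $V=\operatorname{diag}(p,\dots,1)/p$ gives $c=0$ and $Q=I/p$. ∎

## Appendix F. Proof of Theorem 4.1

### Lower bound

Let $D$ be the set (5). Put $m'=\min(m,p)$ and $\eta=\frac12\sqrt{m'/p}$. Consider (1) with $u=w=0$ and coefficients constant on blocks. By Parseval's formula, block $t$ satisfies

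$$\sum_{n=(t-1)m+1}^{tm}x_n^2\le\eta^2\sum_{n=(t-1)m+1-p}^{tm}x_n^2.$$

Each index occurs on the right for at most $\lceil p/m\rceil+1\le3p/m'$ values of $t$. Thus $S_T=\sum_{n=1}^{Tm}x_n^2$ satisfies $S_T\le\frac34(S_T+|X_0|^2)$. It follows that

$$\sum_{t\ge0}|X_{tm}|^2\le4p|X_0|^2.$$

The same bound holds from every block boundary. Hence $|X_{Tm}|^2\le4p|X_{tm}|^2$ for $t\le T$, and $(T+1)|X_{Tm}|^2\le16p^2|X_0|^2$. This is uniform over switching sequences, so $\rho_m(D)<1$.

To estimate the volume we use Šidák's inequality, a standard device that goes back at least to Gluskin [17]. Let $a$ be standard Gaussian. At each $8p$th root of unity, the real and imaginary parts of $\sum a_kz^k$ have variance at most $p$. By (R4), all these parts have modulus at most $2\sqrt p$ with probability at least $0.95^{16p}$. On that event, (R5) bounds the polynomial by $6\sqrt p$ on the circle. Since the Gaussian density is at most one,

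$$\operatorname{vol}D\ge0.95^{16p}\Big(\frac\eta{6\sqrt p}\Big)^p\ge\Big(\frac{\sqrt{m'}}{Kp}\Big)^p.$$

### Three auxiliary lemmas

These are elementary estimates of familiar types.

**Lemma F.1:** Let $\mathcal M_N$ be the set of real vectors $(\int z^kd\mu)_{k=1}^N$, where $\mu$ is a complex measure on the closed unit disc with total variation at most one. Then $\mathcal M_N$ can be covered by $K^N$ Euclidean unit balls.

*Proof:* Let $z_1,\dots,z_Q$ be the $Q$th roots of unity, with $Q=8N$. By (R5) and the Hahn–Banach theorem, every $x\in\mathcal M_N$ has the form $x_k=\sum_jb_jz_j^k$ with $b\in\mathbb C^Q$ and $\sum|b_j|\le2$. The map $b\mapsto x$ has norm $\sqrt Q$.

Round the real and imaginary parts of $b$ towards zero to multiples of $1/(2Q)$. This moves $x$ by less than one. The rounded vectors correspond to points of $\mathbb Z^{2Q}$ with $\ell_1$ norm at most $6Q$. There are at most $2^{2Q}\binom{8Q}{2Q}\le2^{10Q}$ such points. The real parts of their images serve as centres. ∎

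**Lemma F.2:** Every symmetric convex body $U\subset\mathbb R^m$ carries a symmetric, finitely supported probability measure $\nu$ such that

$$\int h_L\,d\nu\ge\frac mK(\operatorname{vol}U\cdot\operatorname{vol}L)^{1/m}$$

for all symmetric convex bodies $L\subset\mathbb R^m$.

*Proof:* Put $\tau=(\operatorname{vol}U\cdot\operatorname{vol}L/(2\omega_m^2))^{1/m}$. By (R2), the set $\{h_L\le\tau\}=\tau L^\circ$ has volume at most $\frac12\operatorname{vol}U$. The average of $h_L$ over $\frac12U$ is therefore at least $\tau/4$.

Choose a polytope between $\frac12U$ and $U$, and triangulate it. Replace a uniform point of $\frac12U$ by a random vertex of its simplex, using the barycentric coordinates as probabilities. Then multiply by a fair sign. The resulting law $\nu$ does not depend on $L$. Jensen's inequality gives $\int h_L\,d\nu\ge\tau/4$, and $\omega_m^{2/m}\le2\pi\mathrm e/m$ completes the proof. ∎

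**Lemma F.3:** Let $Q\subset\mathbb R^m\times\mathbb R^N$ be a symmetric convex body, with $N\ge0$. Let $s(y)$ be the volume of its section at $y\in\mathbb R^m$. Then $L=\{y:s(y)\ge\mathrm e^{-m}s(0)\}$ is a symmetric convex body, and

$$\operatorname{vol}Q\le2s(0)\operatorname{vol}L.$$

*Proof:* The function $s$ is even, upper semicontinuous and positive near zero. By (R1), it is log-concave. Thus $L$ is a symmetric convex body and $s\le s(0)$.

Outside $L$, log-concavity along rays gives $s(y)\le s(0)\exp(-m\|y\|_L)$, where $\|\cdot\|_L$ is the norm with unit ball $L$. The integral of this exponential over $\mathbb R^m$ is $m!\,m^{-m}\operatorname{vol}L\le\operatorname{vol}L$. Integrating $s$ over $L$ and its complement proves the claim. ∎

### Upper bound

Let $\rho_m(D)<1$ and $\operatorname{vol}D=\sigma^p$. The case $m=1$ follows from Theorem 3.2. The case $m>p/6$ follows from $\sigma\le v_p^{1/p}\le K/\sqrt p$. We may therefore assume that

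$$2\le m\le p/6,\qquad\sigma\ge\sqrt m/p.$$

For $0\le k\le2m$, we then have $\sigma^k\ge(m/p)^km^{-k/2}\ge\mathrm e^{-2p}m^{-k/2}$. Consequently,

$$\omega_k\le K^p\sigma^k\qquad\text{for }m-1\le k\le2m.\tag{9}$$

Steps 1–3 reduce to a convex symmetric family at a cost $K^p$ in volume. Steps 4–7 derive a growth inequality for that family.

*Step 1: fixing the first $m-1$ coefficients.* For $a\in D$, write $1-\sum a_kz^k=\prod_{j=1}^p(1-\lambda_jz)$ with $|\lambda_j|<1$. The $k$th Taylor coefficient of its negative logarithm is $t_k=k^{-1}\sum_j\lambda_j^k$.

The map $(a_k)_{k<m}\mapsto(t_k)_{k<m}$ is triangular with unit Jacobian, and $(kt_k/p)_{k<m}\in\mathcal M_{m-1}$. Lemma F.1 and (9) give

$$\operatorname{vol}\pi_{m-1}D\le\frac{p^{m-1}}{(m-1)!}K^m\omega_{m-1}\le K^p\sigma^{m-1}.$$

Put $N=p-m+1$. By Fubini's theorem, some section of $D$ with $a_1,\dots,a_{m-1}$ fixed has $N$-dimensional volume at least $K^{-p}\sigma^N$. Let $\Delta$ be the convex hull of this section.

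Within one block, the coefficients $a_k$ with $k\ge m$ multiply only samples from earlier blocks. Hence $A(a)^m$ is affine on $\Delta$, and $\rho_m(\Delta)<1$.

*Step 2: symmetrization.* We have

$$\int_\Delta\operatorname{vol}\big(\Delta\cap(2y-\Delta)\big)\,dy=2^{-N}(\operatorname{vol}\Delta)^2.$$

So there is $\bar a\in\Delta$ such that the symmetric convex set $E=(\Delta-\bar a)\cap(\bar a-\Delta)$ has $N$-dimensional volume at least $K^{-p}\sigma^N$.

*Step 3: bounding the diameter.* For $\delta\in E$, define

$$f(z)=\frac{\sum_{k=m}^p\delta_kz^k}{1-\sum_{k=1}^p\bar a_kz^k}=\sum_{k\ge m}f_kz^k,$$

with $f_k=0$ for $k<m$. The map $\delta\mapsto(f_m,\dots,f_p)$ is linear and triangular with unit diagonal. Let $\widehat E\subset\mathbb R^N$ be the image of $E$.

Since $\bar a+t\delta$ is stable for $|t|\le1$, the function $f$ omits $(-\infty,-1]\cup[1,\infty)$ on the unit disc. The map $\zeta\mapsto2\zeta/(1+\zeta^2)$ takes the disc conformally onto the complement of these rays. Hence

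$$f=\frac{2\psi}{1+\psi^2}=\frac i{1+i\psi}-\frac i{1-i\psi}$$

for an analytic self-map $\psi$ of the disc with $\psi(0)=0$.

Each function $(1\pm i\psi)^{-1}$ has real part above $1/2$ and value 1 at zero. By the Herglotz representation, it equals $\int(1-\zeta z)^{-1}d\mu_\pm(\zeta)$ for a probability measure $\mu_\pm$ on the circle. Thus $(f_1,\dots,f_p)\in2\mathcal M_p$.

By Lemma F.1, some ball of radius 2 contains at least a fraction $K^{-p}$ of the volume of $\widehat E$. The Minkowski average of that part of $\widehat E$ and its negative lies in $\widehat E\cap2B_2^N$. By (R1), this intersection also contains at least that fraction. Replace $\widehat E$ by the intersection, and $E$ by its preimage. Now

$$\widehat E\subset2B_2^N,\qquad\operatorname{vol}\widehat E\ge K^{-p}\sigma^N.\tag{10}$$

*Step 4: convolution with a test vector.* Put $J=\lfloor p/m\rfloor-1$ and $d=(J-1)m$. Then $d>p/2$ and $m+1\le N-d\le2m$. For $g\in\mathbb R^m\setminus\{0\}$, set

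$$y_l=\sum_{j=1}^mg_jf_{l+j},\qquad l\ge0.$$

The $d$ entries with $m\le l<Jm$ depend only on $f_m,\dots,f_p$. They define a linear map $T_g:\mathbb R^N\to\mathbb R^d$. Its rows are consecutive untruncated shifts of $g$, so (R3) gives $\det(T_gT_g^T)\ge M(g)^{2d}$.

Project $\widehat E$ orthogonally onto the row space of $T_g$. By (10), each fibre has volume at most $2^{N-d}\omega_{N-d}$. By (9) and (10), the projection has volume at least $K^{-p}\sigma^d$. Therefore

$$(\operatorname{vol}T_g\widehat E)^{1/d}\ge\sigma M(g)/K.\tag{11}$$

*Step 5: a random trajectory.* Run (1) from rest. In each block, use coefficients $\bar a+\delta$ with $\delta\in E$, and an input block $w\in B_2^m$. Put

$$\xi_n=x_n-\bar a^TX_{n-1},\qquad\Xi_t=(\xi_{(t-1)m+1},\dots,\xi_{tm})^T.$$

In a block that uses $\delta$, we have $\xi_n=\sum_{k\ge m}f_k\xi_{n-k}+w_n$. The sum involves only earlier blocks. Given the past, the possible values of $\Xi_t$ therefore form a symmetric convex body

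$$F_t=\Lambda_tE+B_2^m,$$

where the linear map $\Lambda_t$ satisfies

$$g^T\Lambda_t\delta=\sum_{l\ge0}y_l\,\xi_{(t-1)m-l}.\tag{12}$$

Since $\rho_m(\Delta)<1$, all admissible trajectories have a common bound. So all the sets $F_t$ lie in one fixed ball.

We define the trajectory inductively. Suppose that the earlier blocks are random and take finitely many values. Let $\bar F_t$ be the Minkowski average of the possible sets $F_t$, weighted by their probabilities. It is a deterministic symmetric convex body containing $B_2^m$, and $h_{\bar F_t}=\mathbb Eh_{F_t}$.

By the definition of this average, every $\zeta\in\bar F_t$ is the mean of a point $Z_t(\zeta)\in F_t$ that is a function of the past. We may take $Z_t(-\zeta)=-Z_t(\zeta)$.

Let $\nu_t$ be the measure of Lemma F.2 for $\bar F_t$. Draw $\zeta_t$ from $\nu_t$, independently of the past, and set $\Xi_t=Z_t(\zeta_t)$. Then

$$\mathbb E[\Xi_t\mid\text{past}]=0,\qquad\mathbb E[\Xi_t\mid\zeta_t]=\zeta_t.\tag{13}$$

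The numbers $r_t=(\operatorname{vol}\bar F_t)^{1/m}$ are bounded above and bounded away from zero.

*Step 6: slicing by blocks.* Fix $t>J$ and $g\ne0$. Group the coefficients $y_l$ in (12) according to the block $\Xi_{t-j}$ that they multiply, $1\le j<t$. As $\delta$ ranges over $E$, they form a symmetric compact convex set $P$, and

$$h_{\bar F_t}(g)\ge\mathbb Eh_P(\Xi_{t-1},\dots,\Xi_1).$$

Let $P_1$ be the projection of $P$ that deletes the block $j=1$. By (13) and Jensen's inequality, the right-hand side is at least $\mathbb Eh_{P_1}(\Xi_{t-2},\dots,\Xi_1)$. The projection $Q_1$ of $P_1$ onto blocks $2,\dots,J$ equals $T_g\widehat E$, up to a permutation of coordinates.

Now let $2\le j\le J$. Suppose that $P_{j-1}$ is a deterministic symmetric compact convex set in blocks $j,\dots,t-1$, whose projection $Q_{j-1}$ onto blocks $j,\dots,J$ has positive volume. Apply Lemma F.3 to $Q_{j-1}$, slicing along block $j$, and call the resulting body $L_j$.

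For $\zeta$ in the support of $\nu_{t-j}$, choose $b(\zeta)\in L_j$ with $b(\zeta)^T\zeta=h_{L_j}(\zeta)$ and $b(-\zeta)=-b(\zeta)$. Writing $P_{j-1}[b]$ for the section at which block $j$ equals $b$, define

$$P_j=\sum_\zeta\nu_{t-j}(\zeta)\,P_{j-1}[b(\zeta)].$$

This set is again deterministic, symmetric, compact and convex. Its projection $Q_j$ onto blocks $j+1,\dots,J$ is the corresponding average of sections of $Q_{j-1}$. By (R1) and Lemma F.3,

$$\operatorname{vol}Q_{j-1}\le2\mathrm e^m\operatorname{vol}L_j\cdot\operatorname{vol}Q_j,\tag{14}$$

where $\operatorname{vol}Q_J=1$.

Let $Y=(\Xi_{t-j-1},\dots,\Xi_1)$. Restricting the support function to a section gives

$$h_{P_{j-1}}(\Xi_{t-j},Y)\ge b(\zeta_{t-j})^T\Xi_{t-j}+h_{P_{j-1}[b(\zeta_{t-j})]}(Y).$$

Take expectations, using (13) and the independence of $\zeta_{t-j}$ and $Y$:

$$\mathbb Eh_{P_{j-1}}(\Xi_{t-j},Y)\ge\int h_{L_j}\,d\nu_{t-j}+\mathbb Eh_{P_j}(Y).$$

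Sum over $j$ and use $h_{P_J}\ge0$. With $\underline r_t=\min_{2\le j\le J}r_{t-j}$, Lemma F.2 and the arithmetic–geometric mean inequality give

$$h_{\bar F_t}(g)\ge\frac mK\sum_{j=2}^J(\operatorname{vol}L_j)^{1/m}r_{t-j}\ge\frac dK\Big(\prod_{j=2}^J\operatorname{vol}L_j\Big)^{1/d}\underline r_t.$$

By (14), (11) and $d>p/2$, it follows that

$$h_{\bar F_t}(g)\ge\frac{p\sigma}K\,M(g)\,\underline r_t.\tag{15}$$

*Step 7: conclusion.* The trajectory in Step 5 does not depend on $g$, so (15) holds for all $g\ne0$. Hence

$$\bar F_t^\circ\subset\Big\{g:M(g)\le\frac K{p\sigma\underline r_t}\Big\}.$$

By (R3), $(\operatorname{vol}\bar F_t^\circ)^{1/m}\le K/(p\sigma\underline r_t\sqrt m)$. The lower bound in (R2) now gives

$$r_t\ge\frac{p\sigma}{K\sqrt m}\min_{2\le j\le J}r_{t-j},\qquad t>J.$$

Take lower limits. Since $0<\liminf r_t<\infty$, we obtain $\sigma\le K\sqrt m/p$. ∎

## References

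[1] L. Huang, H. Hjalmarsson and L. Gerencsér, "Adaptive input design for LTI systems," arXiv:1310.3973.

[2] L. Gerencsér, "Rate of convergence of recursive estimators," *SIAM J. Control Optim.*, vol. 30, 1992.

[3] P. Bauer, M. Mansour and J. Durán, "Stability of polynomials with time-variant coefficients," *IEEE Trans. Circuits Syst. I*, vol. 40, 1993.

[4] D. P. Mandic and J. A. Chambers, "On stability of relaxive systems described by polynomials with time-variant coefficients," *IEEE Trans. Circuits Syst. I*, vol. 47, 2000.

[5] A. T. Fam, "The volume of the coefficient space stability domain of monic polynomials," *Proc. IEEE Int. Symp. Circuits Syst.*, 1989.

[6] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[7] M. Athans, R. Ku and S. B. Gershwin, "The uncertainty threshold principle: some fundamental limitations of optimal decision making under dynamic uncertainty," *IEEE Trans. Autom. Control*, vol. 22, 1977.

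[8] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, 2000.

[9] A. Shakouri, M. Heidema and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010.

[10] A. Rakhlin, K. Sridharan and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, vol. 161, 2015.

[11] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.

[12] A. H. Gray and J. D. Markel, "A normalized digital filter structure," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 23, 1975.

[13] J. Bourgain and V. D. Milman, "New volume ratio properties for convex symmetric bodies in $\mathbb R^n$," *Invent. Math.*, vol. 88, 1987.

[14] S.-J. Chern and J. D. Vaaler, "The distribution of values of Mahler's measure," *J. Reine Angew. Math.*, vol. 540, 2001.

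[15] R. Grizzard and J. Gunther, "Slicing the stars: counting algebraic numbers, integers, and units by degree and height," arXiv:1609.08720.

[16] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[17] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, vol. 64, 1989.
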